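\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{{\mathbb R}}
\newcommand{\prox}{{\rm prox}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\newcommand{\calD}{{\mathcal D}}
\newcommand{\calI}{{\mathcal I}}
\newcommand{\calO}{{\mathcal O}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Hybrid Linear Quasi-Newton Method for Sparse Estimation\\ Can Need Order $n\kappa$ Updates to Become Superlinear}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how long the hybrid linear quasi-Newton method of Shimmura and Suzuki can take to reach its superlinear phase. Let $n$ be the dimension, and suppose that the initial BFGS matrix lies between the Hessian of the strongly convex loss at the solution and $\kappa$ times that Hessian. For smooth problems, $O(n\log\kappa)$ updates are known to suffice locally. We show that the worst case for the hybrid method is $\Theta(n\kappa)$. For $n\geq3$, large $\kappa$, and any proximal parameter, we construct a lasso problem and an initial matrix for which the error decreases at the average rate $1-O(1/\kappa)$ during $\Omega(n\kappa)$ updates, from points arbitrarily close to the solution. The solution violates strict complementarity, which the theory of the method does not assume. A matching local upper bound holds whenever the B-subdifferential of the proximal map is a linear Newton approximation. For the standard scalar initial matrix and step size, we prove a delay of $\Omega(\kappa)$ updates in three variables.
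\end{abstract}

\section{Introduction}
Sparse estimation fits a model and selects its variables at the same time. A second-order algorithm for this task must therefore learn two things: the curvature of the loss and the set of variables to keep. When the Hessian is expensive, the curvature is usually learned from gradients with the Broyden--Fletcher--Goldfarb--Shanno (BFGS) formula.

In this paper, we show that variable selection can obstruct the learning of curvature, and we find the order of the resulting delay. The problem is
\begin{align}
\label{eq:problem}
\min_{x\in\R^n} f(x)+g(x),
\end{align}
where $f$ is strongly convex and twice continuously differentiable and $g$ is proper, closed, and convex. We call (\ref{eq:problem}) a lasso problem \citep{lasso} if $f$ is quadratic and $g(x)=\lambda\|x\|_1$ with $\lambda>0$.

The solution $x^*$ is the fixed point of the proximal gradient step, and it can be found by the semismooth Newton method \citep{xiao}. \citet{ss} allow any step parameter $\nu>0$ and replace the Hessian of $f$ with a BFGS matrix $B^{(k)}$. Each update of their hybrid linear quasi-Newton (HLQN) method selects variables and solves one linear system. They prove local linear convergence when all $B^{(k)}$ are close to the Hessian, and superlinear convergence under the Dennis--Mor\'e condition. Related methods are studied by \citet{sunhan}, \citet{mannel}, and \citet{ouyang}. An attraction of these methods is that their theory does not need strict complementarity: a zero coefficient may be on the verge of entering the model. However, the superlinear results are asymptotic and do not say when the fast phase begins.

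For smooth problems, explicit bounds are available. Write $H=\nabla^2f(x^*)$ and suppose that
\begin{align}
\label{eq:kappa}
H\preceq B^{(1)}\preceq\kappa H,\qquad \kappa>1 .
\end{align}
For example, if $\mu I\preceq H\preceq LI$, the standard choice $B^{(1)}=LI$ gives $\kappa=L/\mu$. \citet{rn22} bounded the start of the superlinear phase of BFGS by $O(n\kappa)$ updates, and \citet{rn21} improved this to $O(n\log\kappa)$. \citet{jin} removed the dependence on $n$ for accurate initial matrices. For composite problems, \citet{wang} obtained explicit rates for regularized proximal SR1 methods, which solve a nonsmooth subproblem in each update.

Among negative results, the closest to ours is that of \citet{powell}. He showed on quadratics in two variables that the DFP formula can be very slow to correct a large eigenvalue of $B^{(1)}$, whereas BFGS corrects it quickly. Exact semismooth Newton methods can cycle from distant initial points \citep{bengharbia}. Recent negative results on BFGS concern its asymptotic order \citep{liu} or its direct application to a nonsmooth objective \citep{xie}. To our knowledge, no bound on the start of the superlinear phase has been published for the hybrid method.

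Our contributions, all under (\ref{eq:kappa}), are as follows.
\begin{enumerate}
\item[(1)] For $n\geq3$, large $\kappa$, and any $\nu>0$, we construct a lasso problem and a nonscalar $B^{(1)}$ for which the relative error of the HLQN method is at least $\frac18\exp(-Ck/\kappa)$ after $k\leq n\kappa/C$ updates. Here $C$ is an absolute constant, and the initial point can be arbitrarily close to $x^*$ (Theorem \ref{thm:lower}).
\item[(2)] For $B^{(1)}=LI$, large $\kappa=L/\mu$, and any $\nu\leq1/(8\mu)$, we give a lasso problem in three variables on which the method stalls for $\Omega(\kappa)$ updates (Theorem \ref{thm:scalar}).
\item[(3)] Under the assumption on $g$ made by \citet{ss}, we prove the local bounds $\sqrt\kappa(1-1/\kappa)^{k/2}$ and, for $k\geq48n\kappa$, $(48n\kappa/k)^{k/2}$ (Theorem \ref{thm:upper}). Thus, the order $n\kappa$ in (1) is optimal.
\end{enumerate}

In short, the improvement from $n\kappa$ to $n\log\kappa$ is impossible for the hybrid method. The loss comes from solving only one linear system per update: for quadratic $f$, the logarithmic bound returns if each regularized model is minimized exactly (Proposition \ref{prop:prox}).

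Section \ref{sec:background} recalls the method and defines our measure of local convergence. Sections \ref{sec:upper} and \ref{sec:lower} give the upper and lower bounds, and Section \ref{sec:conclusion} discusses what remains open. The longer proofs are in the appendices.

\section{Background}
\label{sec:background}
\subsection{Hybrid Linear Quasi-Newton Method}
Let $\prox_{\nu g}(z)=\argmin_x\{\nu g(x)+\frac12\|x-z\|_2^2\}$. For every $\nu>0$, the solution $x^*$ is the unique zero of
\[
F_\nu(x)=x-\prox_{\nu g}(x-\nu\nabla f(x)).
\]
The B-subdifferential $\partial_B\prox_{\nu g}(z)$ consists of the limits of Jacobians at points of differentiability tending to $z$. Its elements are symmetric and satisfy $O\preceq V\preceq I$ \citep[Lemma 2.4]{ouyang}. It is a {\it linear Newton approximation} (LNA) at $z^*=x^*-\nu\nabla f(x^*)$ if
\begin{align}
\label{eq:lna}
\prox_{\nu g}(z)-\prox_{\nu g}(z^*)-V(z-z^*)=o(\|z-z^*\|_2)\quad\text{as }z\rightarrow z^*,
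\end{align}
uniformly in $V\in\partial_B\prox_{\nu g}(z)$. This holds for $L_1$ and group regularization. For $L_1$ regularization, the left side vanishes near $z^*$.

Given $x^{(1)}$ and $B^{(1)}\succ O$, the HLQN method \citep[Algorithm 2]{ss} chooses $V^{(k)}\in\partial_B\prox_{\nu g}(x^{(k)}-\nu\nabla f(x^{(k)}))$ and sets
\begin{align}
\label{eq:step}
s^{(k)}&=-\left(I-V^{(k)}(I-\nu B^{(k)})\right)^{-1}F_\nu(x^{(k)}),\qquad x^{(k+1)}=x^{(k)}+s^{(k)},\\
\label{eq:bfgs}
B^{(k+1)}&=B^{(k)}-\frac{B^{(k)}s^{(k)}(s^{(k)})^TB^{(k)}}{(s^{(k)})^TB^{(k)}s^{(k)}}+\frac{y^{(k)}(y^{(k)})^T}{(y^{(k)})^Ts^{(k)}},
\end{align}
where $y^{(k)}=\nabla f(x^{(k+1)})-\nabla f(x^{(k)})$. If $x^*$ is reached, we keep the iterate and the matrix fixed.

We write $e^{(k)}=x^{(k)}-x^*$, $E^{(k)}=B^{(k)}-H$, and $\|x\|_A=(x^TAx)^{1/2}$. When discussing one update, we omit $k$ and mark the new quantities with $+$, so that $s=e_+-e$.

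\subsection{BFGS Formula}
We use the following standard facts; see \citet[Chapter 6]{nw} and \citet[Lemma 3.1]{rn21}.
\begin{lemma}
\label{lem:bfgs}
Suppose that $s\neq0$, $y=Hs$, and $H\preceq B\preceq\kappa H$. Then $E_+s=0$, $H\preceq B_+\preceq\kappa H$, and $B_+\preceq B+H$. If $H=I$ and $\hat s=s/\|s\|_2$, then
\begin{align}
\label{eq:inverse}
B_+^{-1}=(I-\hat s\hat s^T)B^{-1}(I-\hat s\hat s^T)+\hat s\hat s^T,\qquad \det B_+=\frac{\det B}{\hat s^TB\hat s}.
\end{align}
\end{lemma}
For quadratic $f$ and $g=0$, the HLQN method is BFGS with unit steps. In this case, \citet[Theorem 4.2]{rn21} prove under (\ref{eq:kappa}) that
\begin{align}
\label{eq:rn}
\|e^{(k+1)}\|_H\leq\sqrt\kappa\,\bigl[2(\kappa^{n/k}-1)\bigr]^{k/2}\|e^{(1)}\|_H .
\end{align}
The bracket is less than $1/2$ once $k\geq5n\log\kappa$.

\subsection{Local Error Ratio}
To exclude the effects of a distant initial point, we measure convergence as follows.
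\begin{definition}
For fixed $f$, $g$, $\nu$, and $B^{(1)}$, the local error ratio after $k$ updates is
\[
R_k=\limsup_{x^{(1)}\rightarrow x^*}\ \sup\frac{\|e^{(k+1)}\|_H}{\|e^{(1)}\|_H},
\]
where the supremum is over the admissible choices of $V^{(1)},\ldots,V^{(k)}$.
\end{definition}
Our lower bounds do not exploit this supremum, since each $V^{(j)}$ in the examples is unique.

\section{Upper Bounds}
\label{sec:upper}
\subsection{Hybrid Linear Quasi-Newton Method}
In the limit $x^{(1)}\rightarrow x^*$, every update satisfies
\begin{align}
\label{eq:key}
e_+^T(He+Bs)\leq0 ,
\end{align}
whatever $\nu$ and $V$ are. This inequality and the BFGS formula yield the following theorem (see Appendix \ref{app:upper} for the proof).

\begin{theorem}
\label{thm:upper}
Let $\nu>0$. Suppose that $\partial_B\prox_{\nu g}$ is an LNA at $z^*$ and that (\ref{eq:kappa}) holds. Then
\begin{align}
\label{eq:linear}
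R_k&\leq\sqrt\kappa\,(1-1/\kappa)^{k/2}&&\text{for all }k,\\
\label{eq:super}
R_k&\leq(48n\kappa/k)^{k/2}&&\text{for }k\geq48n\kappa .
\end{align}
For a lasso problem, the same bounds hold for $\|e^{(k+1)}\|_H/\|e^{(1)}\|_H$ whenever $x^{(1)}\neq x^*$ lies in a neighborhood of $x^*$ that does not depend on $k$.
\end{theorem}

Unlike Theorem 2 of \citet{ss}, this theorem does not require $B^{(k)}$ to be close to the Hessian. Trace potentials for BFGS are classical \citep{byrd,rn22}. We use $\tr B^{1/2}$, which also controls the updates in which the error increases.

\subsection{Proximal Quasi-Newton Method}
For comparison, consider the proximal quasi-Newton method \citep{lee} with unit steps. It keeps (\ref{eq:bfgs}) and replaces (\ref{eq:step}) with
\begin{align}
\label{eq:pqn}
s^{(k)}=\argmin_s\left\{\nabla f(x^{(k)})^Ts+\tfrac12s^TB^{(k)}s+g(x^{(k)}+s)\right\}.
\end{align}
The argument of \citet{rn21} for (\ref{eq:rn}) extends to this method by the monotonicity of $\partial g$. We record the extension in Appendix \ref{app:prox}.
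\begin{proposition}
\label{prop:prox}
If $f$ is quadratic and (\ref{eq:kappa}) holds, then the method (\ref{eq:pqn}) satisfies
\[
\|e^{(k+1)}\|_H\leq2\kappa\,\bigl[2(\kappa^{n/k}-1)\bigr]^{k/2}\|e^{(1)}\|_H\qquad(k\geq1).
\]
\end{proposition}
Hence, a nonsmooth regularizer does not by itself destroy the logarithmic dependence on $\kappa$.

\section{Lower Bounds}
\label{sec:lower}
\subsection{$L_1$ Regularization}
All our examples have the following form. Given $H\succ O$, $\lambda>0$, and $\calD\subset\{1,\ldots,n\}$, set $x_j^*=0$ for $j\in\calD$ and $x_j^*=1$ otherwise, and let
\begin{align}
\label{eq:lasso}
f(x)=\tfrac12\|x-x^*\|_H^2-\lambda{\bf 1}^Tx,\qquad g(x)=\lambda\|x\|_1 .
\end{align}
Up to a constant, $f$ is a least squares loss. Since $\nabla f(x^*)=-\lambda{\bf 1}$, the solution is $x^*$, and strict complementarity fails exactly on $\calD$.

\begin{lemma}
\label{lem:local}
For (\ref{eq:lasso}), let $e$ be sufficiently small and suppose that $\zeta_j:=e_j-\nu(He)_j\neq0$ for all $j\in\calD$. Let $\calO=\{j\in\calD\mid\zeta_j<0\}$, and let $\calI$ be its complement in $\{1,\ldots,n\}$. Then $V$ is unique, and $e_+$ is determined by
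\begin{align}
\label{eq:face}
(e_+)_\calO=0,\qquad (Be_+)_\calI=(Ee)_\calI .
\end{align}
\end{lemma}
\begin{proof}
We have $x-\nu\nabla f(x)=x^*+\nu\lambda{\bf 1}+\zeta$. For small $e$, its components exceed $\nu\lambda$ on $\calI$ and lie in $(0,\nu\lambda)$ on $\calO$. Thus, $V$ is the coordinate projection onto $\calI$. The rows of the linear system in (\ref{eq:step}) read $s_\calO=-e_\calO$ and $(Bs+He)_\calI=0$, which is (\ref{eq:face}).
\end{proof}

Multiplying $e^{(1)}$ by a positive number scales all errors in this recursion and changes neither the matrices nor the index sets. Therefore, any finite run of (\ref{eq:face}) and (\ref{eq:bfgs}) in which the tests $\zeta_j$ are nonzero gives $R_k\geq\|e^{(k+1)}\|_H/\|e^{(1)}\|_H$.

With the exact Hessian, (\ref{eq:face}) gives $e_+=0$, so the examples are locally trivial for the Newton method. The failure of strict complementarity is necessary for a local example. At a strictly complementary lasso solution, the first update removes all variables outside the support. The later updates are ordinary BFGS updates on the support, to which (\ref{eq:rn}) applies.

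\subsection{Scalar Initial Matrix}
A single variable in $\calD$ is enough to cause a long delay.
\begin{theorem}
\label{thm:scalar}
There are absolute constants $c,\kappa_0>0$ with the following property. Let $\mu>0$ and $\kappa=L/\mu\geq\kappa_0$, and consider (\ref{eq:lasso}) with
\[
H=\begin{pmatrix}4\mu&-\mu&0\\-\mu&2\mu&0\\0&0&L\end{pmatrix},\qquad\calD=\{1\},\qquad B^{(1)}=LI .
\]
For every $0<\nu\leq1/(8\mu)$, and in particular for $\nu=1/L$, we have $R_k\geq1/3$ for all $k\leq c\kappa$.
\end{theorem}
Here $L$ is the exact Lipschitz constant of $\nabla f$, and the smallest eigenvalue of $H$ lies between $\mu$ and $2\mu$. In the run constructed in Appendix \ref{app:scalar}, the first variable enters and leaves the model in alternate updates. The steps are then almost parallel, so the BFGS formula keeps measuring the curvature in a direction that it already knows. The overestimate in the other direction has size about $\kappa\mu$ and changes by only $O(\mu)$ per update.

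\subsection{Dependence on the Dimension}
Our main result shows that such delays can occur $\Omega(n)$ times in succession, with only a constant-factor reduction of the error each time.
\begin{theorem}
\label{thm:lower}
Let $n\geq3$, $\kappa\geq2\cdot10^4$, $\nu>0$, and $C=10^5$. There exist a lasso problem (\ref{eq:lasso}) in $n$ variables and a matrix $B^{(1)}$ satisfying (\ref{eq:kappa}) such that
\[
R_k\geq\frac18\exp\left(-\frac{Ck}{\kappa}\right)\qquad\text{for all }0\leq k\leq\frac{n\kappa}{C}.
\]
Moreover, $H$ can be taken arbitrarily close to $I$.
\end{theorem}
The proof is in Appendix \ref{app:lower}; we have not optimized the constants. The run has $\lfloor n/3\rfloor$ stages, and in each stage two variables displace each other $\Omega(\kappa)$ times. The difficulty is to make the method leave a pair before it learns the curvature of that pair, using only a fixed quadratic loss. For this purpose, each stage has a third variable whose very small error drifts monotonically and acts as a timer. Small entries of $H$ make the selection rule move to the next pair when the timer passes a threshold.

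All selection tests in the two constructions are strict. Hence, once a scaled initial point is fixed, the slow finite run persists under small perturbations of the data and of that point, including perturbations that restore strict complementarity.

\subsection{Efficiency}
Fix $\nu>0$. Let $N(n,\kappa,\epsilon)$ be the least integer $N$ such that $R_k\leq\epsilon$ for all $k\geq N$ and all $f$, $g$, and $B^{(1)}$ that satisfy the assumptions of Theorem \ref{thm:upper} in dimension $n$.
\begin{corollary}
\label{cor:complexity}
For $n\geq3$, $\kappa\geq2\cdot10^4$, and $\exp(-n\kappa)\leq\epsilon\leq1/\kappa$,
\[
N(n,\kappa,\epsilon)=\Theta\bigl(\kappa\min\{n,\log(1/\epsilon)\}\bigr)
\]
with absolute constants. The same holds if only lasso problems are admitted.
\end{corollary}
\begin{proof}
If $k\geq3\kappa\log(1/\epsilon)$, then (\ref{eq:linear}) gives $R_k\leq\sqrt\kappa\,\epsilon^{3/2}\leq\epsilon$. If $k\geq96n\kappa$, then (\ref{eq:super}) gives $R_k\leq2^{-48n\kappa}\leq\epsilon$. Conversely, if $k\leq\kappa\min\{n,\log(1/\epsilon)\}/(2C)$, the example of Theorem \ref{thm:lower} has $R_k\geq\sqrt\epsilon/8>\epsilon$.
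\end{proof}
Thus, for $\exp(-n)\leq\epsilon\leq1/\kappa$, the worst-case count has the order $\kappa\log(1/\epsilon)$ familiar from the proximal gradient method, and no value of $\nu$ improves it.

\section{Conclusions}
\label{sec:conclusion}
We determined the worst-case local complexity of the HLQN method, up to absolute constants and in the range of Corollary \ref{cor:complexity}, for initial matrices between $H$ and $\kappa H$. Its superlinear phase can take $\Theta(n\kappa)$ updates to begin, even on lasso problems. On the same problems, the proximal quasi-Newton method needs $O(n\log\kappa)$ updates. Replacing the regularized subproblem with one linear system therefore has an exponential cost in the dependence on $\kappa$.

These results are consistent with the asymptotic convergence proved by \citet{ss}. They concern the use of the method without an accurate initial Hessian, whereas the experiments in that paper start from $\nabla^2f(x^{(1)})$. For $B^{(1)}=LI$, we proved the lower bound $\Omega(\kappa)$ and the upper bound $O(n\kappa)$, and we do not know whether the factor $n$ is needed. It also remains open whether an inexpensive safeguard, such as a descent test, restores the logarithmic dependence.

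\appendix

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}
\begin{lemma}
\label{lem:ideal}
Suppose that nonzero vectors $e^{(1)},\ldots,e^{(k+1)}$ and matrices $B^{(j)}$ satisfy (\ref{eq:kappa}) and, in each update, (\ref{eq:key}) and (\ref{eq:bfgs}) with $s=e_+-e$ and $y=Hs$. Then $\|e^{(k+1)}\|_H/\|e^{(1)}\|_H$ satisfies the bounds (\ref{eq:linear}) and (\ref{eq:super}).
\end{lemma}
\begin{proof}
The assumptions are invariant under linear changes of variables, so let $H=I$. By Lemma \ref{lem:bfgs}, $I\preceq B\preceq\kappa I$ throughout. Inequality (\ref{eq:key}) has the two equivalent forms
\begin{align}
\label{eq:forms}
\|e_+\|_2^2+\|e_+\|_E^2\leq e_+^TEe,\qquad \|e_+\|_2^2\leq-e_+^TEs .
\end{align}
The first form, together with $2e_+^TEe\leq\|e_+\|_E^2+\|e\|_E^2$ and $B_+\preceq E+2I$, gives
\begin{align}
\label{eq:energy}
\|e_+\|_{B_+}^2\leq2\|e_+\|_2^2+\|e_+\|_E^2\leq\|e\|_E^2\leq(1-1/\kappa)\|e\|_B^2 .
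\end{align}
Iterating proves (\ref{eq:linear}).

Next, define
\[
\beta=\hat s^TB\hat s,\qquad\sigma=\frac{\hat s^TB^{3/2}\hat s}{\beta}-1\geq0,\qquad\rho=\frac{\|e_+\|_2}{\|e\|_2}.
\]
Expanding $\|B^{-1/4}B_+^{1/2}-B^{1/4}\|_F^2\geq0$ and using (\ref{eq:bfgs}), we obtain
\[
2\tr B_+^{1/2}\leq\tr B^{1/2}+\tr(B^{-1/2}B_+)=2\tr B^{1/2}-(1+\sigma)+\hat s^TB^{-1/2}\hat s\leq2\tr B^{1/2}-\sigma .
\]
Thus, the sum of $\sigma$ over all updates is at most $2n\sqrt\kappa$. We claim that
\begin{align}
\label{eq:claim}
\phi:=\min\{\rho,\rho^2\}\leq16\sqrt\kappa\,\sigma .
\end{align}

If $\beta\geq2$, Jensen's inequality gives $\sigma\geq\sqrt2-1$, and (\ref{eq:energy}) gives $\rho\leq\sqrt\kappa$. Hence, (\ref{eq:claim}) holds.

Suppose that $\beta<2$. Since $(t-1)^{3/2}\leq2(t^{3/2}-t)$ for $t\geq1$, we have $s^TE^{3/2}s\leq4\sigma\|s\|_2^2$. If $\rho\leq1$, then $\|s\|_2\leq2\|e\|_2$, and the second form in (\ref{eq:forms}) gives
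\[
\|e_+\|_2^2\leq\|Es\|_2^2\leq\sqrt\kappa\,s^TE^{3/2}s\leq16\sqrt\kappa\,\sigma\|e\|_2^2 .
\]
If $\rho>1$, then $\|s\|_2\leq2\|e_+\|_2$, and the Cauchy--Schwarz inequality gives
\[
\|e_+\|_2^4\leq(e_+^TE^{1/2}e_+)(s^TE^{3/2}s)\leq\|e_+\|_2\|e_+\|_E\cdot16\sigma\|e_+\|_2^2 .
\]
Since $\|e_+\|_E\leq\sqrt\kappa\|e\|_2$ by (\ref{eq:energy}), this completes the proof of (\ref{eq:claim}).

It follows that $\sum_{j\leq k}\phi_j\leq32n\kappa$. Moreover, $\rho^2=\phi\max\{1,\phi\}\leq\phi\exp(\phi/{\rm e})$. For $k\geq48n\kappa$, the arithmetic--geometric mean inequality yields
\[
\prod_{j=1}^k\rho_j^2\leq\left(\frac{32n\kappa}{k}\right)^k\exp(k/{\rm e})\leq\left(\frac{48n\kappa}{k}\right)^k ,
\]
which is (\ref{eq:super}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $O\preceq V\preceq I$ and vectors $d,r$,
\begin{align}
\label{eq:firm}
d=V(d-\nu r)\quad\Longrightarrow\quad-\nu\, d^Tr=(d-\nu r)^T(V-V^2)(d-\nu r)\geq0 .
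\end{align}
Taking $r=Bd$ shows that $I-V(I-\nu B)$ is nonsingular for $B\succ O$. Its inverse is therefore bounded when $O\preceq V\preceq I$ and $B$ ranges over a compact set of positive definite matrices. On such a set, $e_+=O(\|e\|_2)$ as $e\rightarrow0$. Also, $y=\bar Hs$ for an averaged Hessian $\bar H\rightarrow H$. Since $B_+$ is positive definite and continuous in $(B,\hat s,\bar H)$, it again lies in such a compact set.

The update can be written as $x_+=\prox_{\nu g}(x-\nu\nabla f(x))+V(I-\nu B)s$. Thus, (\ref{eq:lna}) gives
\begin{align}
\label{eq:expand}
e_+=V\bigl(e_+-\nu(He+Bs)\bigr)+o(\|e\|_2).
\end{align}
Fix $k$, and take runs with $e^{(1)}\rightarrow0$ whose error ratios tend to $R_k$. By the preceding bounds, we may pass to a subsequence along which $e^{(j)}/\|e^{(1)}\|_H$, $B^{(j)}$, and $V^{(j)}$ converge for all $j\leq k+1$. By (\ref{eq:expand}) and (\ref{eq:firm}), the limits satisfy (\ref{eq:key}).

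If one limiting error is zero, so are the later ones, and $R_k=0$. Otherwise, (\ref{eq:key}) shows that the limiting steps are nonzero. Then (\ref{eq:bfgs}) passes to the limit with $y=Hs$, and Lemma \ref{lem:ideal} applies.

For a lasso problem, $y=Hs$ and the remainder in (\ref{eq:expand}) vanishes on a ball $\|e\|_H<r$. If $\|e^{(1)}\|_H<r/\sqrt\kappa$, induction with the linear bound in Lemma \ref{lem:ideal} keeps all iterates in this ball. The lemma then applies directly for every $k$.
\end{proof}

\section{Proof of Proposition \ref{prop:prox}}
\label{app:prox}
\begin{proof}
After a linear change of variables, $H=I$. We may assume that the first $k$ steps are nonzero. The optimality condition for (\ref{eq:pqn}) is $-\nabla f(x)-Bs\in\partial g(x_+)$.

Monotonicity of $\partial g$ between $x_+$ and $x^*$ gives (\ref{eq:key}). Hence, (\ref{eq:forms}) and (\ref{eq:energy}) yield
\[
\|e_+\|_2\leq\|Es\|_2\leq\sqrt\kappa\,\|Es\|_{B_+^{-1}},\qquad\|s^{(1)}\|_{B^{(1)}}\leq2\sqrt\kappa\,\|e^{(1)}\|_2 .
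\]
Monotonicity between $x_+$ and $x_++s_+$ gives $s_+^T(Es-B_+s_+)\geq0$, so $\|s_+\|_{B_+}\leq\|Es\|_{B_+^{-1}}$. With $\beta=\hat s^TB\hat s$, formula (\ref{eq:inverse}) gives
\[
\|E\hat s\|_{B_+^{-1}}^2=\beta^2\hat s^TB^{-1}\hat s-\beta+(\beta-1)^2\leq2(\beta-1)\|\hat s\|_B^2 .
\]
Combining these inequalities, we obtain $\|e^{(k+1)}\|_2^2\leq4\kappa^2\|e^{(1)}\|_2^2\prod_{j\leq k}2(\beta_j-1)$. The determinant formula gives $\prod_j\beta_j\leq\kappa^n$. Since $t\mapsto\log(\exp(t)-1)$ is increasing and concave, $\prod_j(\beta_j-1)\leq(\kappa^{n/k}-1)^k$.
\end{proof}

\section{Proof of Theorem \ref{thm:scalar}}
\label{app:scalar}
\begin{proof}
Dividing $H$ and $B^{(1)}$ by $\mu$ and multiplying $\nu$ by $\mu$ does not change the errors in Lemma \ref{lem:local}, so let $\mu=1$. We start from $e^{(1)}=(3,5,0)^T$. The third error remains zero, and we drop that coordinate. All constants below are independent of $\kappa$ and $\nu\in(0,1/8]$.

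Let $S=(3,5)^T$, $P=(-1/2,3/2)^T$, and $Q=(0,2)^T$. Their squared $H$-norms are $56$, $7$, and $8$. The values of $\zeta_1$ at these points are $3-7\nu$, $-1/2+7\nu/2$, and $2\nu$. Hence, we can fix small closed discs around them with the following properties:
\begin{itemize}
\item Points in different discs are linearly independent, and $\|e\|_H\geq\|S\|_H/3$ on all discs.
\item We have $\zeta_1>0$ on the disc around $S$ and $\zeta_1<0$ on the disc around $P$.
\item We have $\zeta_1=\nu e_2>0$ at the points of the disc around $Q$ with $e_1=0$.
\end{itemize}
The first step is $-(7,7)^T/\kappa$, so $e^{(2)}$ lies in the disc around $S$ for large $\kappa$.

For $k\geq2$, the positive semidefinite $2\times2$ matrix $E=E^{(k)}$ annihilates $s^{(k-1)}$. As long as $\Phi:=e^TEe>0$, we can therefore write
\[
E=\Phi aa^T,\qquad a^Te^{(k)}=a^Te^{(k-1)}=1 .
\]
At $k=2$, we have $a=\bar a:=(-1/2,1/2)^T$ and $\Phi=S^TE^{(2)}S=2\kappa-7$.

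Let $K=H^{-1}$ if $\zeta_1>0$, and let $K={\rm diag}(0,1/2)$ if $\zeta_1<0$. Then (\ref{eq:face}) reads $e_+=-KEs$, and its solution is
\begin{align}
\label{eq:two}
e_+=\frac{Ka}{\Phi^{-1}+a^TKa},\qquad Es=-\frac{a}{\Phi^{-1}+a^TKa}.
\end{align}
At $a=\bar a$ and $\Phi^{-1}=0$, the two choices of $K$ give $e_+=P$ and $e_+=Q$, respectively. Thus, there is an absolute $\eta>0$ such that, as long as
\begin{align}
\label{eq:region}
\|a-\bar a\|_2\leq\eta,\qquad\Phi\geq1/\eta,
\end{align}
the errors $e^{(3)},e^{(4)},\ldots$ lie alternately in the discs around $P$ and $Q$, the latter with first component zero, and $Es=O(1)$.

In such an update, $Bs=Hs+Es=O(1)$, and $s^TBs\geq s^THs$ is bounded away from zero. Since $E_+s=0$,
\[
\Phi_+=e^TE_+e=\Phi-\frac{(e^TBs)^2}{s^TBs}+\frac{(e^THs)^2}{s^THs}=\Phi+O(1).
\]
After decreasing $\eta$ if necessary, $\Phi_+>0$. Moreover, $(a_+-a)^Te=0$, and $(a_+-a)^Te_+=1-a^Te_+=O(1/\Phi)$ by (\ref{eq:two}). The vectors $e$ and $e_+$ lie in different discs, so $a_+-a=O(1/\Phi)$.

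By induction, if $c$ is small and $\kappa_0$ is large, then $\Phi\geq\kappa$ and $\|a-\bar a\|_2=O(k/\kappa)\leq\eta$ for $2\leq k\leq c\kappa$. Hence, (\ref{eq:region}) persists and the errors remain in the discs.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}
Let $m=\lfloor n/3\rfloor$ and $\ell=2\lfloor\kappa/20000\rfloor$, so that
\begin{align}
\label{eq:ell}
m\geq n/5,\qquad \kappa/20000\leq\ell\leq\kappa/10000 .
\end{align}
We call the indices in $\calD=\{1,\ldots,2m\}$ {\it main indices}. For $1\leq i\leq m$, set $p_i=2i-1$, $q_i=2i$, and $c_i=2m+i$. The index $c_i$ is the timer of stage $i$.

For $\delta\geq0$, let $B^{(1)}$ be the symmetric matrix with
\[
B^{(1)}_{jj}=\frac\kappa2\quad(j\leq n),\qquad B^{(1)}_{j,j+1}=\frac\kappa8\quad(j<2m),\qquad B^{(1)}_{q_ic_i}=-\frac{\delta\kappa}{2}\quad(i\leq m),
\]
and all other entries above the diagonal zero. At $\delta=0$, its eigenvalues lie in $[\kappa/4,3\kappa/4]$. The Hessian will have the form
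\begin{align}
\label{eq:H}
H=I+\delta^2G+\delta^3M
\end{align}
with fixed symmetric $G$ and $M$. Thus, (\ref{eq:kappa}) holds for small $\delta$.

The {\it schedule} is the list of $m(\ell+1)$ main indices whose $i$-th block, called stage $i$, is the alternating list $p_i,q_i,p_i,\ldots,q_i,p_i$ of length $\ell+1$. Let ${\bf u}_j$ be the $j$-th coordinate vector. The {\it prescribed run} starts from $e^{(1)}=-{\bf u}_1$ and applies (\ref{eq:face}) and (\ref{eq:bfgs}), with $\calI$ consisting of the next scheduled index and all indices outside $\calD$.

We first analyze this run at $\delta=0$ and then to first order in $\delta$. Finally, we choose $G$ and $M$ so that the selection rule of Lemma \ref{lem:local} reproduces the schedule. Within a stage, the superscript $[l]$, $0\leq l\leq\ell$, denotes the position of an iterate in that stage.

\begin{lemma}
\label{lem:reference}
At $\delta=0$, every error in the prescribed run is $-t{\bf u}_j$, where $t>0$ and $j$ is the scheduled index. The amplitudes $t_0,\ldots,t_\ell$ in a stage satisfy $t_0/6\leq t_1\leq t_0/2$ and
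\begin{align}
\label{eq:theta}
t_{l+1}=\theta_lt_{l-1},\qquad 1/\kappa\leq1-\theta_l\leq50/\kappa\qquad(1\leq l<\ell).
\end{align}
The first amplitude of the next stage, if there is one, is at least $t_0/40$.
\end{lemma}
\begin{proof}
Here $H=I$. The coordinates outside $\calD$ are decoupled and their errors remain zero, so consecutive errors lie on different coordinate axes. By (\ref{eq:face}), a step to index $j$ gives $(e_+)_j=(Be)_j/B_{jj}$ and $e_+^TBs=-e_+^Te=0$. Thus, (\ref{eq:bfgs}) implies
\begin{align}
\label{eq:column}
B_+e_+=Be_++\pi s,\qquad\pi=\frac{\|e_+\|_2^2}{\|e\|_2^2+\|e_+\|_2^2}.
\end{align}
We need two observations about first visits.

(a) The matrix used in the step that first reaches $j$ satisfies $\kappa/4\leq B_{jj}\leq3\kappa/4$. Indeed, all earlier steps have $s_j=0$ and preserve $(B^{-1})_{jj}$ by (\ref{eq:inverse}). Hence, $B_{jj}\geq1/(B^{-1})_{jj}\geq\kappa/4$. The upper bound follows from Lemma \ref{lem:bfgs} with $3\kappa/4$ in place of $\kappa$.

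(b) At the first iterate $e=-t{\bf u}_j$ on an axis $j<2m$, we have $(Be)_{j+1}=-\kappa t/8$. This is clear for $j=1$. For $j>1$, the steps before the one reaching $j$ are supported on $\{1,\ldots,j-1\}$. By induction, they satisfy $s_{j+1}=(Bs)_{j+1}=0$ and preserve row $j+1$ of $B^{(1)}$. Applying (\ref{eq:column}) to the step reaching $j$ proves (b).

Consider a stage with indices $p,q$, and normalize $t_0=1$. By (a) and (b), $t_1=\kappa/(8B^{[0]}_{qq})\in[1/6,1/2]$. Let $\Phi_l=(e^{[l]})^TE^{[l]}e^{[l]}$. By (\ref{eq:column}),
\[
\Phi_1\geq t_1^2(B^{[0]}_{qq}-1)=\kappa t_1/8-t_1^2\geq\kappa/48-1 .
\]
For $1\leq l<\ell$, Lemma \ref{lem:bfgs} gives $E^{[l]}e^{[l]}=E^{[l]}e^{[l-1]}$. The next error is a multiple $\theta_le^{[l-1]}$, and (\ref{eq:face}) and (\ref{eq:column}) give
\[
\theta_l=\frac{\Phi_l}{\Phi_l+t_{l-1}^2},\qquad\Phi_{l+1}\geq\theta_l^2\Phi_l\geq\Phi_l-2t_{l-1}^2 .
\]
By induction, $0<t_l\leq1$ and $\Phi_l\geq\kappa/48-2l\geq\kappa/50$. Also, $\Phi_l+t_{l-1}^2=\|e^{[l-1]}\|_{B^{[l]}}^2\leq\kappa t_{l-1}^2$. These bounds prove (\ref{eq:theta}). In particular, $\prod_l\theta_l\geq0.99$ by (\ref{eq:ell}).

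Finally, if there is a next stage, (\ref{eq:column}) and $E^{[l]}e^{[l]}=E^{[l]}e^{[l-1]}$ give
\[
(B^{[l+1]}e^{[l+1]})_{q+1}=\theta_l(B^{[l]}e^{[l-1]})_{q+1}=\theta_l(B^{[l]}e^{[l]})_{q+1}.
\]
By (b), it follows that $(B^{[\ell]}e^{[\ell]})_{q+1}\leq-0.99\kappa/48$. By (a), the next amplitude is at least $0.99/36>1/40$.
\end{proof}

At $\delta=0$, all steps are nonzero and all matrices are positive definite. The finitely many errors and matrices of the prescribed run are therefore rational functions of $\delta$ that are regular at $0$. For an iterate whose amplitude at $\delta=0$ is $t$, define the {\it timer readings} $r_1,\ldots,r_m$ by
\begin{align}
\label{eq:reading}
e_{c_i}=\delta\,t\,r_i+O(\delta^2).
\end{align}
Since $H=I+O(\delta^2)$, the readings do not depend on $G$ or $M$.

\begin{lemma}
\label{lem:timer}
In stage $i$, the readings of timer $i$ at the visits to $p_i$ satisfy
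\[
0=r_i^{[0]}<r_i^{[2]}<\cdots<r_i^{[\ell]} .
\]
\end{lemma}
\begin{proof}
We may take $H=I$ and normalize $t_0=1$. Write $c=c_i$, $q=q_i$, and
\[
e^{[l]}_c=\delta v_l+O(\delta^2),\qquad(E^{[l]}e^{[l]})_c=\delta w_l+O(\delta^2).
\]
As long as $e_c=e_q=0$ and row $c$ of $B$ has its initial value, row $c$ of (\ref{eq:face}) gives $(e_+)_c=\delta(e_+)_q$. If $(e_+)_q=0$, then $s_c=(Bs)_c=0$, and that row is preserved. Hence, $v_0=w_0=0$ and $v_1=-t_1$.

We derive two recurrences. First, (\ref{eq:bfgs}) and $(Be_+)_c=(Ee)_c$ give
\[
(E_+e_+)_c=(Ee)_c-(e_+)_c-(Bs)_c\frac{s^TBe_+}{s^TBs}+s_c\frac{s^Te_+}{s^Ts}.
\]
Both $(Bs)_c$ and $s^TBe_+$ vanish at $\delta=0$, so their product is $O(\delta^2)$. Therefore,
\begin{align}
\label{eq:w}
w_{l+1}=w_l-\frac{t_{l+1}^2v_l+t_l^2v_{l+1}}{t_l^2+t_{l+1}^2}\qquad(0\leq l<\ell).
\end{align}
Second, for $1\leq l<\ell$, we have $B^{[l]}e^{[l-1]}=E^{[l]}e^{[l]}+e^{[l-1]}$, and thus
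\[
\bigl(B^{[l]}(e^{[l+1]}-\theta_le^{[l-1]})\bigr)_c=(1-\theta_l)(E^{[l]}e^{[l]})_c-\theta_le^{[l-1]}_c .
\]
The vector $e^{[l+1]}-\theta_le^{[l-1]}$ is $O(\delta)$, and row $c$ of $B^{[l]}$ is $(\kappa/2){\bf u}_c^T+O(\delta)$. Therefore,
\begin{align}
\label{eq:v}
v_{l+1}-\theta_lv_{l-1}=\frac2\kappa\bigl[(1-\theta_l)w_l-\theta_lv_{l-1}\bigr].
\end{align}

We prove by induction on $l\leq\ell$ that
\begin{align}
\label{eq:bounds}
0\leq v_l\leq\frac{13l^2}{\kappa^2}\quad(l\text{ even}),\qquad-\frac12\leq v_l\leq-0.16\quad(l\text{ odd}),\qquad\frac{l}{10}\leq w_l\leq\frac l2 .
\end{align}
The bounds hold for $v_0$, $w_0$, and $v_1$. Suppose that they hold at all indices below $l$. By (\ref{eq:v}) and (\ref{eq:theta}), for $1\leq j<l$,
\[
v_{j+1}=\theta_j(1-2/\kappa)v_{j-1}+\gamma_j,\qquad0\leq\gamma_j\leq50j/\kappa^2 .
\]
The product of the multipliers over any subset of these indices lies in $[0.99,1]$ by (\ref{eq:ell}). The sum of $\gamma_j$ over $j=l-1,l-3,\ldots\geq1$ is at most $13l^2/\kappa^2<10^{-6}$. Since $v_0=0$ and $-1/2\leq v_1\leq-1/6$, the bounds on $v_l$ follow.

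The amplitudes with even index are at least $0.99$, and those with odd index are at most $1/2$. Hence, the average in (\ref{eq:w}) puts weight at least $3/4$ on the $v$ with odd index. It follows that $0.12-10^{-6}\leq w_l-w_{l-1}\leq1/2$, which completes the induction.

For odd $l<\ell$, (\ref{eq:theta}) and (\ref{eq:bounds}) show that the bracket in (\ref{eq:v}) is at least $l/(10\kappa)-13l^2/\kappa^2>0$. Dividing (\ref{eq:v}) by $t_{l+1}=\theta_lt_{l-1}$ gives $v_{l+1}/t_{l+1}>v_{l-1}/t_{l-1}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Lemma \ref{lem:timer}, we can choose $\tau_i>0$ such that $r_i>\tau_i$ at the last visit to $p_i$ and $r_i<\tau_i$ at all earlier visits to $p_i$. Let $\bar r$ bound the absolute values of all readings in the whole prescribed run. Set $A_0=r_0=0$, and successively choose positive numbers with
\[
A_i\tau_i>\bar rA_{i-1}\quad(1\leq i\leq m),\qquad A>\bar r\max_iA_i .
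\]
In (\ref{eq:H}), define the following entries and their transposes, omitting those involving $p_{i+1}$ when $i=m$:
\[
G_{q_ic_i}=A_i,\qquad G_{p_{i+1}c_i}=-A_i,\qquad M_{p_iq_i}=A_i\tau_i,\qquad M_{p_ip_{i+1}}=-A_i\tau_i .
\]
The other entries of $M$ on $\calD\times\calD$, including the diagonal, are $-A$. All remaining entries of $G$ and $M$ are zero.

Consider any iterate of the prescribed run except the last, with scheduled index $j$ and amplitude $t$ at $\delta=0$. For $h\in\calD$, (\ref{eq:reading}) gives
\[
(He)_h=e_h+\delta^3t\,\bigl(\Gamma_h+O(\delta)\bigr),\qquad\Gamma_h=-M_{hj}+\sum_iG_{hc_i}r_i .
\]
Each main row of $G$ has at most one nonzero entry. Thus, the possible cases are
\[
\begin{array}{ll}
(j,h)=(p_i,q_i):&\Gamma_h=A_i(r_i-\tau_i),\\[2pt]
(j,h)=(p_i,p_{i+1}):&\Gamma_h=A_i(\tau_i-r_i),\\[2pt]
(j,h)=(q_i,p_i):&\Gamma_h=-A_i\tau_i-A_{i-1}r_{i-1}<0,\\[2pt]
(j,h)=(p_{i+1},p_i):&\Gamma_h=A_i\tau_i-A_{i-1}r_{i-1}>0,\\[2pt]
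\text{all other pairs, including }h=j:&\Gamma_h\geq A-\bar r\max_iA_i>0 .
\end{array}
\]
By the choice of $\tau_i$, we have $\Gamma_h<0$ for the next scheduled index and $\Gamma_h>0$ for every other main index.

For a main index $h\neq j$, we have $e_h=0$, so $\zeta_h=-\nu\delta^3t(\Gamma_h+O(\delta))$. For small $\delta>0$, this is positive for the next scheduled index and negative otherwise. For the current index,
\[
\zeta_j=(1-\nu)e_j-\nu\delta^3t\,\bigl(\Gamma_j+O(\delta)\bigr).
\]
If $\nu\leq1$, this is negative, since $e_j<0$ and $\Gamma_j>0$.

If $\nu>1$, we replace $e^{(1)}$, $G$, and $M$ with their negatives. The zeroth- and first-order terms of the errors then change sign, so each $\Gamma_h$ in the expansion of $(He)_h$ is unchanged. Now $\zeta_j=(1-\nu)t+O(\delta)<0$.

There are finitely many tests. Hence, for all sufficiently small $\delta>0$, the rule in Lemma \ref{lem:local} selects exactly the prescribed sets, without ties. By induction, the prescribed run, after scaling, is a run of the HLQN method.

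Finally, let $k\leq n\kappa/C$. By (\ref{eq:ell}), $k\leq m\ell$, so $e^{(k+1)}$ belongs to some stage $i$, and $i-1\leq k/\ell\leq20000k/\kappa$. By Lemma \ref{lem:reference}, its amplitude at $\delta=0$ is at least $(0.99/6)\,40^{-(i-1)}$. For sufficiently small $\delta$, we obtain for all these $k$
\[
R_k\geq\frac{\|e^{(k+1)}\|_H}{\|e^{(1)}\|_H}\geq\frac18\,40^{-20000k/\kappa}\geq\frac18\exp\left(-\frac{Ck}{\kappa}\right).
\]
Since $H\rightarrow I$ as $\delta\rightarrow0$, the proof is complete.
\end{proof}

\end{document}
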